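# P-ByMI: A Square-Root Law for Scoring Honest Machines under Byzantine Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The ByMI procedure identifies Byzantine machines through a split-sample score centred at a robust estimate of the mean gradient. We ask how well the scores of the honest machines can be recovered when the mean itself cannot be. Consider $m$ machines, isotropic Gaussian messages in dimension $d$, and a constant Byzantine fraction below one half. Against an omniscient adversary, the minimax total squared error of the standardized honest scores has order $m/d+\min\{d/m,\sqrt m\}$. Against an oblivious adversary it has order $m/d+1$. In very high dimension, therefore, a coalition can force order $\sqrt m$ honest machines to be misjudged by a fixed fraction of a standard deviation, and no more. The $\sqrt m$ rate is attained by a convex program of polynomial size that never estimates the mean and allows an unknown covariance. When discoveries are sufficiently numerous, its scores give asymptotic false discovery control at a constant Byzantine fraction, with no upper limit on the dimension.

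## 1. Introduction

A server that expels workers from a distributed learning system should rarely expel an honest one. Qian et al. (2024) treat this as a problem of false discovery rate (FDR) control. In their procedure, ByMI, each worker reports the gradients of two halves of its data. The master subtracts a robust centre from both and takes their inner product. With the true mean as centre, honest scores are symmetric about zero, so the negative scores calibrate a threshold for the positive ones.

The estimated centre depends on Byzantine messages, which gives the attackers some control over the scores of other machines. We determine how much of this control is unavoidable.

### 1.1. Motivation & Related Works

**Byzantine machine identification.** The bounds of Qian et al. (2024) contain the error of the centre, measured against the noise of one machine. For their best estimators this error has order $\sqrt{\varrho}+\sqrt{d/m}$, where $\varrho$ is the Byzantine fraction. Their bounds thus approach the nominal level only if $\varrho\to0$ and $d=o(m)$. Yet their experiments succeed with $\varrho\ge0.3$ and $d\approx m$, which suggests that scores are easier to recover than the centre. Zhang et al. (2026) carry the same plug-in score to decentralized networks. Both papers work under Huber contamination.

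**Robust estimation and unknown nulls.** Roquain & Verzelen (2022) ask when an oracle that knows the null distribution can be mimicked, and Kotekal & Gao (2024) estimate that distribution optimally. Both study scalar observations. In high dimension, spectral filters estimate the mean (Diakonikolas et al., 2017; Zhu et al., 2022). Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing, using spectral bounds on the Gram matrix. Acharya et al. (2022) estimate the edge probability of a random graph with corrupted nodes by intersecting submatrices of small norm. These works target a global parameter or hypothesis. We need a separate estimate for every honest machine, including any that a filter would discard.

**Borrowed ideas.** Our upper bound builds on the intersection argument just mentioned. It also uses conditional means of pseudo-expectations, as in list-decodable regression (Karmalkar et al., 2019; Raghavendra & Yau, 2020). Our lower bound places competing hypotheses on the rows and columns of a grid, a design that Steinhardt (2017) used for semi-random planted cliques. Here the hypotheses must also be realized by a single configuration in $\mathbb R^d$, and this produces the term $d/m$.

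### 1.2. Our Contributions

- We find the minimax total squared error of the honest scores for every $d$ and every fixed $\varrho\in(0,1/2)$, with no logarithmic gaps:

| Adversary | $d\le m$ | $m\le d\le m^{3/2}$ | $d\ge m^{3/2}$ |
|---|---|---|---|
| Oblivious | $m/d$ | $1$ | $1$ |
| Omniscient | $m/d$ | $d/m$ | $\sqrt m$ |

- Against omniscient attacks, ByMI with a spectral filter is rate optimal up to $d\asymp m^{3/2}$ and suboptimal beyond. When $d\gg m^2\log m$, it can be made to accuse every machine.
- We introduce *Pairwise ByMI* (P-ByMI). In high dimension its total squared error on any shortlist of $k$ machines is $O(\sqrt k)$, which cannot be improved.
- We prove false discovery guarantees at constant $\varrho$ against omniscient attacks. One of them needs only four moments and places no restriction on the relative growth of dimension, number of machines and sample size.

## 2. Pairwise Identification Procedure

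### 2.1. Problem Formulation

Machine $0$ is the honest master. The workers $[m]$ are divided into an honest set $\mathcal G$ and a Byzantine set $\mathcal B$, fixed in advance. We assume $|\mathcal B|\le\varrho m$ for a known $\varrho\in(0,1/2)$.

Machine $j$ holds $n$ samples and sends its two half-sample gradients, multiplied by $\sqrt{n/2}$. Call them $X_j,Y_j\in\mathbb R^d$. All honest halves, including the master's, are i.i.d. with unknown mean $\mu$ and covariance $\Sigma$. A fixed weighting matrix can be absorbed into $\Sigma$.

An *omniscient* adversary chooses the Byzantine messages after seeing all honest messages. An *oblivious* adversary chooses them independently of the honest messages. Both know $\mu$, $\Sigma$ and the procedure.

Write $x_j=X_j-\mu$ and $y_j=Y_j-\mu$, and define
$$W_j^*=x_j^\top y_j,\qquad \tau=\|\Sigma\|_F,\qquad r=\tau^2/\|\Sigma\|^2 .$$
Here $\|\cdot\|$ is the Euclidean or operator norm. The *oracle score* $W_j^*$ has standard deviation $\tau$ for honest $j$. The effective dimension $r$ equals $d$ when $\Sigma=I$. For estimated scores $\widehat W$ and $A\subseteq[m]$, set
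$$\mathcal E(A)=\tau^{-2}\sum_{j\in A}(\widehat W_j-W_j^*)^2 .$$
At most $\mathcal E(\mathcal G)/\delta^2$ honest machines are misjudged by $\delta$ standard deviations or more.

Throughout, $c,C>0$ depend only on $\varrho$ unless stated otherwise, and $m$ is sufficiently large in terms of $\varrho$.

### 2.2. The P-ByMI Procedure

The inputs are a level $\alpha\in(0,1)$, two tuning parameters $\lambda,r_0\ge1$, and a shortlist $U\subseteq[m]$. The shortlist may depend on the data, and by default $U=[m]$.

**Step 1.** Score every machine with every machine in turn as the centre:
$$M_{ik}=(X_i-X_k)^\top(Y_i-Y_k)=W_i^*+W_k^*-Z_{ik},\qquad Z_{ik}=x_i^\top y_k+y_i^\top x_k. \tag{1}$$
The oracle scores are thus the row and column effects of an observable two-way table.

**Step 2.** Compute pilot scores and a scale,
$$\widetilde W_i=\operatorname*{median}_{k\in[m]}M_{ik},\qquad \hat\tau=\operatorname*{median}_{k\in[m]}\big|(X_k-Y_k)^\top(X_0-Y_0)\big|.$$
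Put $\kappa=\lambda\hat\tau$ and $K=\kappa\sqrt{m/r_0}$.

**Step 3.** Consider triples $(w,h,a)$ with $w,h\in\{0,1\}^m$, $h\le w$ and $a\in\mathbb R^m$. Let $R_{ik}=w_ih_k(a_i+a_k-M_{ik})$. Call the triple an *explanation* if
$$\sum_kh_k\ge(1-\varrho)m,\qquad \|a-\widetilde W\|_\infty\le\kappa,\qquad \|R\|\le K\sqrt m. \tag{2}$$
It says that the scores $a$ fit the rows selected by $w$ against the columns selected by $h$. We seek scores that are close to every explanation on its selected rows.

We use a sum-of-squares relaxation. Let $\mathscr P_D$ be the space of functions of such triples given by polynomials of degree at most $D$. The conditions (2) say that each of the following is positive semidefinite:
$$1,\qquad \sum_kh_k-(1-\varrho)m,\qquad \kappa^2-(a_i-\widetilde W_i)^2,\qquad \begin{pmatrix}K\sqrt m\,I&R\\R^\top&K\sqrt m\,I\end{pmatrix}. \tag{3}$$
Let $\mathbb L$ be the set of linear functionals $\Lambda$ on $\mathscr P_9$ such that:

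- $\Lambda(1)=1$;
- $|\Lambda|\le1$ on every monomial in $w$, $h$ and $(a-\widetilde W)/\kappa$;
- $\Lambda(q^\top Fq)\ge0$ for every $F$ in (3) and every vector $q$ of matching length with entries in $\mathscr P_3$.

This set is compact and convex, and it contains evaluation at any explanation. Define
$$\widehat W\in\operatorname*{argmin}_{\|z-\widetilde W\|_\infty\le\kappa}\ \max_{\Lambda\in\mathbb L}\ \sum_{i\in U}\Lambda\big(w_i(a_i-z_i)^2\big). \tag{4}$$
If $\kappa=0$ or $\mathbb L$ is empty, take $\widehat W=\widetilde W$. The objective is convex in $z$, and the inner maximum is a semidefinite program of size $m^{O(1)}$.

**Step 4.** As in ByMI, apply the threshold of Barber & Candès (2015):
$$L=\min\Big\{t\in\{|\widehat W_j|\}_j\setminus\{0\}:\ \frac{1+\#\{j:\widehat W_j\le-t\}}{\#\{j:\widehat W_j\ge t\}\vee1}\le\alpha\Big\}, \tag{5}$$
with $\min\emptyset=\infty$. Report $\widehat{\mathcal B}=\{j:\widehat W_j\ge L\}$.

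The communication is exactly that of ByMI.

## 3. Statistical Performance Guarantees

The first result is deterministic.

**Lemma 3.1 (Square-root law).** *Let $\nu=1-2\varrho$. Every explanation $(w,h,a)$ satisfies*
$$\sum_{i\in U}w_i(\widehat W_i-a_i)^2\le\kappa K\sqrt{5|U|/\nu^3}.$$

The idea is as follows. Draw an explanation from any distribution. Let $p_i$ be the probability that it selects row $i$, and let $v_i$ be the least expected loss on that row. Any two explanations nearly agree on their common rows, which gives $\sum_ip_iv_i\le CK^2$. The pilot gives $v_i\le\kappa^2p_i$. Together these bound $\sum_iv_i^2$, and Cauchy–Schwarz produces the square root.

**Assumption 3.2 (Gaussian messages).** The honest halves have law $\mathcal N(\mu,\Sigma)$.

**Assumption 3.3 (Effective dimension).** $r\ge C\log m$ for a sufficiently large $C$.

To describe power, let $\mathcal P\subseteq\mathcal B$ be a fixed, possibly empty, set of *poisoned* machines. Their halves have laws $\mathcal N(\mu_j,\Sigma)$ and are independent of each other and of the honest halves. The rest of $\mathcal B$ is omniscient. Put $\vartheta_j=\|\Sigma^{1/2}(\mu_j-\mu)\|$, with $\vartheta_j=0$ on $\mathcal G$, and let $\mathcal P_0=\{j\in\mathcal P:\vartheta_j\le\tau/\sqrt{r_0}\}$.

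**Theorem 3.4 (Score recovery).** *Suppose Assumptions 3.2 and 3.3 hold. Let $r_0\le\min(r,m)$, and let $\lambda$ be a sufficiently large constant depending on $\varrho$. With probability at least $1-C/m$, whichever shortlist $U$ is used,*
$$\mathcal E\big(U\cap(\mathcal G\cup\mathcal P_0)\big)\le C\sqrt{m|U|/r_0},$$
*and $|\widehat W_j-W_j^*|\le C(\tau+\vartheta_j)$ for all $j\in\mathcal G\cup\mathcal P$.*

When $r\ge m$, the choice $r_0=m$ gives the bound $C\sqrt{|U|}$, however large $d$ is. The next theorem shows that this order is necessary.

**Theorem 3.5 (Unavoidable errors).** *Suppose Assumption 3.2 holds with $\Sigma=I$. Let $s\ge1$ be an integer with $s^2\le\varrho m/2$ and $d\ge Csm$, and fix a set $U$ of $s^2$ workers. For every estimator there are $\mu$, $\mathcal B$ and an omniscient adversary such that, with probability at least $c$,*
$$\#\{j\in U\cap\mathcal G:|\widehat W_j-W_j^*|\ge c\tau\}\ge cs .$$

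**Theorem 3.6 (Minimax rates).** *Suppose Assumption 3.2 holds with $\Sigma=I$ known. For every $d\ge1$, let*
$$\mathcal R=\frac md+\min\Big\{\frac dm,\sqrt m\Big\}\ \text{ (omniscient)},\qquad \mathcal R=\frac md+1\ \text{ (oblivious)}.$$
*In each model, some estimator has $\mathbb P(\mathcal E(\mathcal G)\le C\mathcal R)\ge1-C/m$ for all $\mu$, $\mathcal B$ and adversaries. Conversely, every estimator has $\mathbb P(\mathcal E(\mathcal G)\ge c\mathcal R)\ge c$ for some $\mu$, $\mathcal B$ and adversary.*

The omniscient rate is attained by ByMI with a spectral filter for $d\le m^{3/2}$, and by P-ByMI beyond. It is smallest at $d\asymp m$, the regime of the main real-data experiments of Qian et al. (2024).

Score recovery implies control of the false discovery proportion, $\mathrm{FDP}=|\widehat{\mathcal B}\cap\mathcal G|/(|\widehat{\mathcal B}|\vee1)$.

**Theorem 3.7 (FDP control).** *Suppose Assumptions 3.2 and 3.3 hold. With probability at least $1-C/m$, the following holds simultaneously for all score vectors $\widehat W$. If (5) makes $k\ge1$ discoveries, then*
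$$\mathrm{FDP}\le\alpha+C\Big(\frac{\mathcal E(\mathcal G)\log(em/k)}{k}\Big)^{1/3}+C\sqrt{\frac{\log m}{k}}.$$

For P-ByMI with $r_0\to\infty$, this gives $\mathrm{FDP}\le\alpha+o(1)$ once $k\gg m\,r_0^{-1/2}\log r_0$. With $r_0=m$, the condition is $k\gg\sqrt m\log m$. Reporting nothing when $k$ falls below such a cutoff yields $\mathrm{FDR}\le\alpha+o(1)$ against every adversary. Theorem 3.4 also shows that at most $Cm/(\delta^2\sqrt{r_0})$ machines of $\mathcal P_0$ have $W_j^*\ge L+\delta\tau$ but $\widehat W_j<L$.

When a positive fraction of the machines is flagged, Gaussianity can be replaced by the moment condition of Qian et al. (2024) with four moments.

**Theorem 3.8 (Finite moments).** *Let each centred honest half be $(n/2)^{-1/2}$ times a sum of $n/2$ i.i.d. centred vectors $z$. Assume $\mathbb E(v^\top z)^4\le\gamma(v^\top\Sigma v)^2$ for all $v$, with $\gamma$ fixed. Let $m,n,r\to\infty$ at arbitrary rates, with $\limsup|\mathcal B|/m<\varrho$. Run P-ByMI with $r_0\to\infty$, $r_0^2\le\min(r,m)$ and $\lambda=r_0^{1/8}$. Then, against every omniscient adversary,*
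$$|\widehat{\mathcal B}\cap\mathcal G|\le\alpha|\widehat{\mathcal B}|+o_{\mathbb P}(m).$$

The original scores have no such guarantee.

**Proposition 3.9 (Failure of the filtered centre).** *Suppose Assumption 3.2 holds with $\Sigma=I$, fix $\alpha$, and let $m\to\infty$. Suppose $\hat g$ equals the average of $X_0,\dots,X_m$ whenever the norm of their empirical covariance is below a threshold. Suppose also that the honest $X_j$ alone meet this threshold with probability tending to one. Let $\widehat W_j=(X_j-\hat g)^\top(Y_j-\hat g)$. There is an omniscient attack under which, with probability tending to one:*

1. *$\mathcal E(\mathcal G)\ge cd/m$ if $d/m\to\infty$;*
2. *$\widehat{\mathcal B}=[m]$ if $d\ge Cm^2\log m$.*

## 4. Concluding Remarks

Identifying Byzantine machines does not require a consistent estimate of the honest mean. High dimension first reduces the attackers' influence on honest scores and then increases it, but the total squared error levels off at order $\sqrt m$.

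Our lower bounds concern score recovery. They do not show that FDR control needs $\sqrt m$ discoveries, and our FDP bounds are uninformative when discoveries are few. The dependence on $\varrho$ is not optimized, and the oblivious upper bound uses exhaustive search. Finally, program (4) has polynomial size but is too large for routine use, and we report no experiments.

## A. Proofs

### A.1. Notation and Useful Lemmas

Auxiliary symbols are local to each subsection. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. A *Wishart matrix* is the Gram matrix of independent $\mathcal N(0,I_d)$ vectors.

**Lemma A.1 (Standard matrix bounds; see Vershynin, 2018).** *Let $N$ be an $a\times b$ standard Gaussian matrix, $z$ a standard Gaussian vector and $D$ a fixed matrix. Each of the following holds with probability at least $1-2e^{-t^2/2}$:*

1. *$\|ND\|\le\|D\|_F+(\sqrt a+t)\|D\|$;*
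2. *if $a\le b$, the singular values of $N$ lie within $\sqrt a+t$ of $\sqrt b$;*
3. *$\big|\|Dz\|-\|D\|_F\big|\le(1+t)\|D\|$.*

*An $a\times b$ matrix with independent, centred, uniformly sub-Gaussian entries has expected norm $O(\sqrt a+\sqrt b)$.*

**Lemma A.2 (Filtering; Zhu et al., 2022).** *Suppose that, among $m$ given points, some set of at least $(1-\varrho)m$ has empirical covariance of norm at most a given $\sigma^2$. A polynomial-time filter returns a point within $C\sigma$ of the average of that set.*

### A.2. Proof of Lemma 3.1

We may assume $\kappa>0$. Fix $\Lambda\in\mathbb L$, and let $E=\Lambda\otimes\Lambda$ act on two copies $(w,h,a)$ and $(w',h',a')$ of the variables.

If $F$ is from (3), in either copy, and $q$ has entries in $\mathscr P_3\otimes\mathscr P_3$, then
$$E(q^\top Fq)\ge0. \tag{6}$$
Indeed, choose a basis $(e_\beta)$ of $\mathscr P_3$ that diagonalizes the semidefinite form $(e,\tilde e)\mapsto\Lambda(e\tilde e)$. For $F$ in the first copy, expand $q=\sum_\beta q_\beta\otimes e_\beta$. Then $E(q^\top Fq)=\sum_\beta\Lambda(q_\beta^\top Fq_\beta)\Lambda(e_\beta^2)\ge0$.

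**Agreement on common rows.** Put
$$\Delta=a-a',\qquad g_k=h_kh_k',\qquad N=\sum_kg_k,\qquad S=\sum_kg_k\Delta_k .$$
We have the identity
$$N-\nu m=\sum_k(1-h_k)^2(1-h'_k)^2+\Big(\sum_kh_k-(1-\varrho)m\Big)+\Big(\sum_kh'_k-(1-\varrho)m\Big).$$
With (6), it gives $E(Nq^2)\ge\nu m\,E(q^2)$ for all $q\in\mathscr P_2\otimes\mathscr P_2$.

Let $f$ be a vector with entries in $\mathscr P_2\otimes\mathscr P_2$ such that $f_iw_i=f_iw_i'=f_i$. Then
$$f^\top(R-R')g=N\sum_if_i\Delta_i+S\sum_if_i .$$
Apply (6) to the block matrix in each copy, with $q$ made of scalar multiples of $f$ and $g$. Since $E\|g\|^2\le m$, for every $t>0$ we obtain
$$E\Big(N\sum_if_i\Delta_i+S\sum_if_i\Big)\le t\,E\|f\|^2+K^2m^2/t. \tag{7}$$

First take $f_i=g_i\Delta_i$ and $t=\nu m$. The left side of (7) is $E(N\|f\|^2+S^2)$, so $E(S^2)\le K^2m/\nu$.

Next take $f_i=w_iw_i'\Delta_i$ and $t=\nu m/4$. Write $V=\|f\|^2$ and $T=\sum_if_i$. The inequalities $-ST\le\nu T^2/4+S^2/\nu$ and $T^2\le mV$ hold under $E$, because the differences are sums of squares. Hence
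$$\nu m\,E(V)\le\frac{\nu m}{2}E(V)+\frac{4K^2m}{\nu}+\frac{K^2m}{\nu^2},$$
and so $E(V)\le10K^2/\nu^3$.

**One vector for all explanations.** Let $b_i=a_i-\widetilde W_i$, and set
$$p_i=\Lambda(w_i),\qquad u_i=\Lambda(w_ib_i),\qquad s_i=\Lambda(w_ib_i^2).$$
The constraints give $p_i\ge0$, $0\le s_i\le\kappa^2p_i$ and $u_i^2\le p_is_i$. With the convention $0/0=0$, the function $z\mapsto\Lambda(w_i(b_i-z)^2)$ is minimized at $u_i/p_i\in[-\kappa,\kappa]$. Its minimum is $v_i=s_i-u_i^2/p_i\in[0,\kappa^2p_i]$.

Expanding $V$ gives $E(V)=2\sum_i(p_is_i-u_i^2)=2\sum_ip_iv_i$. Therefore
$$\sum_iv_i^2\le\kappa^2\sum_ip_iv_i\le\frac{5\kappa^2K^2}{\nu^3},\qquad\text{and so}\qquad \sum_{i\in U}v_i\le\kappa K\sqrt{5|U|/\nu^3}.$$

This bounds (4) with the minimum and maximum exchanged. The objective is continuous, convex in $z$ and linear in $\Lambda$, and both domains are compact and convex. By the minimax theorem, the same bound holds for (4). Taking $\Lambda$ to be evaluation at an explanation completes the proof. ∎

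### A.3. Proof of Theorem 3.4

Each event below has probability at least $1-C/m$. By Lemma A.1 and Assumption 3.3,
$$\|\Sigma^{1/2}x_i\|,\ \|\Sigma^{1/2}y_i\|\in[\tau/2-\vartheta_i,\ 2\tau+\vartheta_i]\quad\text{for all }i\in A:=\mathcal G\cup\mathcal P. \tag{8}$$
In the same way, $\|\Sigma^{1/2}(X_0-Y_0)\|\asymp\tau$.

**The scale.** Given the master's message, the honest terms defining $\hat\tau$ are i.i.d. absolute values of centred normals with standard deviation of order $\tau$. Choose $c,C$ so that each lies in $[c\tau,C\tau]$ with probability at least a constant exceeding $1/(2-2\varrho)$. By Hoeffding's inequality, more than $m/2$ of them lie there. Thus $c\tau\le\hat\tau\le C\tau$.

**The noise matrix.** Let $x$ and $y$ be the matrices with rows $x_i^\top$ and $y_i^\top$, $i\in A$. Then $(x_i^\top y_k)_{i\in A,k\in\mathcal G}=x\Sigma^{1/2}N^\top$, where $N$ is standard Gaussian and independent of $x$. The row space of $x\Sigma^{1/2}$ has dimension at most $m$, so the restriction of $N$ to it has norm at most $3\sqrt m$. Repeating this with $x$ and $y$ exchanged gives
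$$\|v^\top Z_{A,\mathcal G}\|\le3\sqrt m\,\big(\|\Sigma^{1/2}x^\top v\|+\|\Sigma^{1/2}y^\top v\|\big)\quad\text{for all }v. \tag{9}$$
On the rows $A_0=\mathcal G\cup\mathcal P_0$, the matrices $x\Sigma^{1/2}$ and $y\Sigma^{1/2}$ have norm at most
$$\tau+2\sqrt m\,\|\Sigma\|+\tau\sqrt{m/r_0}\le4\tau\sqrt{m/r_0}.$$
The first two terms come from Lemma A.1, and the third bounds the mean shifts. Hence
$$\|Z_{A_0,\mathcal G}\|\le24\,\tau m/\sqrt{r_0}. \tag{10}$$

**The pilot.** Given $x$, the honest $W_k^*$ are independent centred normals with variance at most $4\tau^2$. So $\sum_{k\in\mathcal G}(W_k^*)^2\le Cm\tau^2$. Combining this with (1), (8) and (9),
$$\sum_{k\in\mathcal G}(M_{ik}-W_i^*)^2\le Cm(\tau+\vartheta_i)^2\quad\text{for all }i\in A.$$
For a larger constant $C$, fewer than $(1/2-\varrho)m$ of these entries are farther than $C(\tau+\vartheta_i)$ from $W_i^*$. More than half of row $i$ is then within that distance, and so is $\widetilde W_i$. Since $\|\widehat W-\widetilde W\|_\infty\le\kappa$, the pointwise claim follows.

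Finally, take $w=\mathbf 1_{A_0}$ and $h=\mathbf 1_{\mathcal G}$, with $a=W^*$ on $A_0$ and $a=\widetilde W$ elsewhere. For large $\lambda$ this is an explanation, and Lemma 3.1 gives the bound on $\mathcal E$. ∎

### A.4. Proof of Theorem 3.5

Put $S_j=(X_j+Y_j)/\sqrt2$, $D_j=(X_j-Y_j)/\sqrt2$ and $\theta=\sqrt2\mu$. Then
$$2W_j^*=\|S_j-\theta\|^2-\|D_j\|^2 .$$
The Byzantine machines will also send independent standard Gaussian $D_j$, so the $D_j$ carry no information. It suffices to prove the claim for a possibly randomized estimator $\hat q_j$ of $\|S_j-\theta\|^2$ based on $S_0,\dots,S_m$.

Arrange $U$ in an $s\times s$ grid, and call its $2s$ rows and columns *lines*. Machine $i\in U$ lies on a row $\ell_+(i)$ and a column $\ell_-(i)$. Set $\varsigma_\ell=1$ for rows and $\varsigma_\ell=-1$ for columns. Let
$$V=\{0,\dots,m\}\setminus U,\qquad p=\varrho/4,\qquad \sigma=\sqrt d/2,\qquad \varepsilon=\sqrt{sm/d},$$
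and define $t>0$ by $2\Phi(t)-1=p$. By hypothesis, $\varepsilon$ is at most a small constant of our choice.

We construct one data set in which any line, together with most of $V$, could be the honest set. The row and the column through a machine will often assign it different scores.

**Step 1: ingredients.** Draw (a), (b) and (c) independently.

(a) Let $\Gamma$ be a Wishart matrix indexed by $V$, conditioned on $\|\Gamma-dI\|\le d/2$. The excluded event has probability at most $2e^{-cd}$. Given $\Gamma$, draw independent vectors $\zeta_i\sim\mathcal N(0,\Gamma-\sigma^2I)$ for $i\in U$.

(b) Draw independent bits $\beta_{\ell k}\sim\mathrm{Bernoulli}(p)$ for all lines $\ell$ and all $k\in V\setminus\{0\}$. Put $H_\ell=\{0\}\cup\{k:\beta_{\ell k}=0\}$ and $G_\ell=\ell\cup H_\ell$.

(c) Let $\pi$ be the density of $\chi^2_d\otimes\mathcal N(0,1)$, and let $e=(2t\sigma,t)$. Define
$$g(z)=\min\{\pi(z+e),\pi(z-e)\}\,\mathbf 1\big\{z\in[d,d+\sqrt d]\times(-t,t)\big\}.$$
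Its integral $g_0$ is at least $c$, because the $\chi_d^2$ density is at least $c/\sqrt d$ within $2\sqrt d$ of $d$. The translates $g(\cdot-e)$ and $g(\cdot+e)$ have disjoint supports, and each is at most $\pi$.

Independently for $i\in U$, draw $\xi_i\in\{-1,0,1\}$ and $(q_i,\eta_{i0})\in\mathbb R^2$. Their joint density is $g$ on each of $\xi_i=\pm1$, and $\pi-g(\cdot-e)-g(\cdot+e)$ on $\xi_i=0$. Then $\mathbb P(\xi_i\ne0)=2g_0$, and for either sign,
$$(q_i,\eta_{i0})\pm\xi_ie\sim\pi. \tag{11}$$

Given these variables, draw $\eta_{ik}$ independently for $i\in U$ and $k\in V\setminus\{0\}$. If $\xi_i=0$, it is standard normal. Otherwise, with $f_\pm=\phi(\cdot\mp t)$, the product $\xi_i\eta_{ik}$ has the following law.

| $(\beta_{\ell_+(i),k},\ \beta_{\ell_-(i),k})$ | Density | Mean |
|---|---|---|
| $(0,0)$ or $(1,1)$ | $\min(f_+,f_-)/(1-p)$ | $0$ |
| $(1,0)$ | $(f_+-f_-)_+/p$ | $t/p$ |
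| $(0,1)$ | $(f_--f_+)_+/p$ | $-t/p$ |

These are densities because $f_+$ and $f_-$ are at total variation distance $p$. Let $i\in\ell$, and average over the bit of the other line through $i$. Given $\beta_{\ell k}=0$ and the variables in (c), we get
$$\eta_{ik}+\varsigma_\ell\xi_it\sim\mathcal N(0,1). \tag{12}$$

**Step 2: one distance matrix, many Gram matrices.** Define a symmetric matrix $A$ indexed by $\{0,\dots,m\}$ through
$$A_{VV}=\Gamma,\qquad A_{ik}=\zeta_{ik}+\sigma\eta_{ik},\qquad A_{ii}=q_i\qquad(i\in U,\ k\in V).$$
The off-diagonal entries of $A_{UU}$ are chosen below. Let $\delta_i=\xi_it\sigma$ on $U$ and $\delta_k=0$ on $V$. For each line, set
$$A^\ell_{jk}=A_{jk}+\varsigma_\ell(\delta_j+\delta_k),\qquad j,k\in G_\ell. \tag{13}$$
This change preserves $A_{jj}+A_{kk}-2A_{jk}$.

We show that $A^\ell$ can be made nearly Wishart. Condition on $H=H_\ell$ and $\Gamma$. Distinct machines of $\ell$ lie on distinct crossing lines. So, by (11) and (12), the pairs $(A^\ell_{ii},A^\ell_{iH})$, $i\in\ell$, are independent with law $\chi^2_d\otimes\mathcal N(0,\Gamma_{HH})$.

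In a Wishart matrix with $H$-block $\Gamma_{HH}$, these pairs are also independent and have the same two marginals. There, however, the first component is a function of the second plus an independent $\chi^2_{d-|H|}$. The Kullback–Leibler divergence of that law from ours is therefore
$$s\,\{\mathsf h(d)-\mathsf h(d-|H|)\},$$
where $\mathsf h(k)$ is the differential entropy of $\chi^2_k$. The trigamma bound $\psi'(x)\ge1/x$ gives, for $k\ge2$,
$$\mathsf h'(k)=\tfrac12\{1-(k/2-1)\psi'(k/2)\}\le1/k .$$
So the divergence is at most $2sm/d$. By Pinsker's inequality, the total variation distance is at most $\varepsilon$.

Now, for each $\ell$, draw the off-diagonal entries of $A^\ell_{\ell\ell}$ from their Wishart conditional law given the other entries of $A^\ell$. Use zeros instead if that law is undefined, or if the resulting zero-diagonal matrix has norm above $d/10$. Under the Wishart law this happens with probability at most $2e^{-cd}$.

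Two machines share at most one line, so (13) defines the corresponding entries of $A$ without conflict. Set all remaining entries of $A_{UU}$ to zero. We have shown that
$$\text{given }H_\ell,\text{ the law of }A^\ell\text{ is within }C\varepsilon\text{ of Wishart in total variation.} \tag{14}$$

**Step 3: $A$ is a Gram matrix with probability at least $1-C\varepsilon$.** By (11) and Chebyshev's inequality, $\max_i|q_i-d|\le d/10$ except with probability $Cs^2/d$. The off-diagonal part of $A_{UU}$ is the sum of two matrices, one block diagonal over rows and one over columns. Each has norm at most $d/10+2st\sigma$. As $s^2/d$ is small, $A_{UU}\succeq(d/2)I$. We also have $A_{VV}\succeq(d/2)I$.

It remains to bound $A_{UV}=\zeta+\sigma\eta$. Lemma A.1 gives $\mathbb E\|\zeta\|\le C\sqrt{dm}$, and column $0$ of $\eta$ has expected norm at most $Cs$. Given (b) and (c), the other entries of $\eta$ are independent and uniformly sub-Gaussian. Their centred part has expected norm at most $C\sqrt m$, and their means are
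$$(t/p)\,\xi_i\,\big(\beta_{\ell_+(i),k}-\beta_{\ell_-(i),k}\big).$$
The matrix of means is $(t/p)\operatorname{diag}(\xi)\,J\,(\beta_{\ell k}-p)_{\ell,k}$, where $J$ is the signed incidence matrix of machines and lines. Since $\|J\|=\sqrt{2s}$, its expected norm is at most $C\sqrt{sm}$.

Hence $\mathbb E\|A_{UV}\|\le C\sqrt{sdm}=C\varepsilon d$. By Markov's inequality, $\|A_{UV}\|\le d/2$ except with probability $C\varepsilon$. On these events $A\succeq0$.

**Step 4: an ideal experiment.** Choose $P_0,\dots,P_m\in\mathbb R^d$ with Gram matrix $A$, or all zero if $A\not\succeq0$. Independently draw a Haar orthogonal matrix $O$, a vector $b\sim\mathcal N(0,T^2I)$ and a uniform line $\ell$. Give the estimator the data $OP_j+b$, and let
$$F=s^{-1}\#\{i\in\ell:|\hat q_i-A^\ell_{ii}|\ge t\sqrt d\}\in[0,1].$$
If $\xi_i\ne0$, the values of $A^\ell_{ii}$ for the two lines through $i$ differ by $2t\sqrt d$. So $i$ is counted for at least one of them. The line $\ell$ is independent of everything else, and therefore
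$$\mathbb EF\ge\frac1{2s^2}\sum_{i\in U}\mathbb P(\xi_i\neq0)=g_0. \tag{15}$$

**Step 5: a valid attack.** By (14), there is a matrix $\bar A$ that is exactly Wishart given $(\ell,H_\ell)$ and equals $A^\ell$ except with probability $C\varepsilon$. Construct it independently of $(O,b)$. Choose vectors $(z_j)_{j\in G_\ell}$ in $\mathbb R^d$ with Gram matrix $\bar A$.

If $\bar A=A^\ell$ and $A\succeq0$, then $(z_j)$ and $(P_j)_{j\in G_\ell}$ have the same pairwise distances. After an orthogonal transformation of the $z_j$, we may take $z_j=P_j-u$ for some $u\in\mathbb R^d$. In all other cases put $u=0$.

Given all variables except $b$, couple $b+Ou\sim\mathcal N(Ou,T^2I)$ maximally with $\theta\sim\mathcal N(0,T^2I)$. Then $\theta$ is independent of those variables, and $\mathbb P(\theta\ne b+Ou)\to0$ as $T\to\infty$.

Declare $G_\ell$ honest, and set
$$S_j=\theta+Oz_j\quad(j\in G_\ell),\qquad S_j=OP_j+b\quad(j\notin G_\ell).$$
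An independent Haar rotation of vectors with a Wishart Gram matrix is an i.i.d. standard Gaussian sample. So, given $(\theta,G_\ell)$, the honest $S_j$ are exactly i.i.d. $\mathcal N(\theta,I)$. An omniscient adversary generates the other messages from their conditional law. Their number is stochastically at most $s^2+\mathrm{Bin}(m,p)$, which exceeds $\varrho m$ with probability at most $e^{-cm}$.

Take $\varepsilon$ small, and $m$ and $T$ large. Outside an event of probability $g_0/2$, the attack respects its budget, the data equal those of Step 4, and $\|S_i-\theta\|^2=A^\ell_{ii}$ for $i\in\ell$. By (15), with probability at least $g_0/4$ these properties hold together with $F\ge g_0/4$. Averaging yields a fixed $\theta$ and a fixed admissible honest set for which the claim holds. ∎

### A.5. Proof of Theorem 3.6

**Omniscient upper bound.** With probability at least $1-Ce^{-m/2}$, the matrices with rows $(x_i)_{i\in\mathcal G}$ and $(y_i)_{i\in\mathcal G}$ have norm at most $\sqrt d+2\sqrt m$. This bounds both the empirical covariance and the squared error of the honest average by $C(1+d/m)$. Lemma A.2, applied to the $X_j$, gives $\hat g=\mu+e$ with $\|e\|^2\le C(1+d/m)$.

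The plug-in score has error $\|e\|^2-(x_i+y_i)^\top e$. Hence
$$d\,\mathcal E(\mathcal G)\le2m\|e\|^4+C(m+d)\|e\|^2\le C(m+d)^2/m,$$
that is, $\mathcal E(\mathcal G)\le C(m/d+d/m)$. For $d\ge m^{3/2}$, use Theorem 3.4 with $r_0=m$ instead.

**Oblivious upper bound.** The preceding bound covers $d\le m$, so let $d\ge m$. Let $\Pi_1$ project onto $\operatorname{span}\{X_i-X_1:i\in[m]\}$, and define $\Pi_2$ likewise from the $Y_i$.

By obliviousness, $\Pi_1$ is independent of the honest $Y_k$. Its range has dimension at most $m$, so filtering the points $\Pi_1Y_k$ gives $g_1=\Pi_1\mu+e_1$ with $\|e_1\|\le C$. In the same way, the points $\Pi_2X_k$ give $g_2=\Pi_2\mu+e_2$ with $\|e_2\|\le C$.

Put $T_i=X_i^\top Y_i-X_i^\top g_1-Y_i^\top g_2$. Neither $X_i^\top(I-\Pi_1)\mu$ nor $Y_i^\top(I-\Pi_2)\mu$ depends on $i$. So, for a single scalar $b^*$,
$$T_i-b^*-W_i^*=-x_i^\top e_1-y_i^\top e_2 .$$
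The squares of the right side sum to at most $Cd$ over $\mathcal G$.

Choose a scalar $b$ and a set $H\subseteq[m]$ with $|H|\ge(1-\varrho)m$ such that
$$\big\|(T_i+T_k-2b-M_{ik})_{i,k\in H}\big\|\le C\sqrt{md}.$$
By (10) with $r_0=m$, the pair $(b^*,\mathcal G)$ qualifies. Subtracting the two matrices on $H\cap\mathcal G$ gives $\nu m|b-b^*|\le C\sqrt{md}$. So $\widehat W_i=T_i-b$ has $\mathcal E(\mathcal G)\le C$.

**Lower bound $m/d$.** We use the two-point method for Huber contamination (Chen et al., 2018). Let $v$ be the first coordinate vector, and let $Q_\pm$ be the densities of $\mathcal N(\pm bv,I)^{\otimes2}$. Choose $b$ so that their total variation distance is $p=\varrho/4$.

Independently for each worker, draw a type $0$, $+$ or $-$ and a message, with joint densities
$$\frac{\min(Q_+,Q_-)}{1+p},\qquad\frac{(Q_+-Q_-)_+}{1+p},\qquad\frac{(Q_--Q_+)_+}{1+p}.$$
Declaring type $\mp$ Byzantine gives an oblivious instance with $\mu=\pm bv$. The master's messages in the two instances can be coupled to agree with probability $1-p$.

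Workers of type $0$ are honest in both instances, and their two oracle scores differ by $2b|v^\top(X_j+Y_j)|$. By the law of large numbers, with probability at least $3/4$ the data agree, both budgets hold, and these squared differences sum to at least $cm$. One of the two instances then has $\mathcal E(\mathcal G)\ge cm/(4d)$. So one of them has this error with probability at least $3/8$.

**Lower bound $1$.** Let $d\ge m$, $\mathcal B=\emptyset$ and $\mu\sim\mathcal N(0,I)$. The posterior of $\mu$ is Gaussian with covariance $I/(2m+3)$. Let $F$ have rows $X_{2i}+Y_{2i}-X_{2i-1}-Y_{2i-1}$ for $i\le m/2$. By Lemma A.1, its singular values are at least $c\sqrt d$ with high probability.

The vector $(W^*_{2i}-W^*_{2i-1})_i$ equals $-F\mu$ plus an observable vector. Its posterior is therefore Gaussian in dimension $\lfloor m/2\rfloor$, with covariance at least $(cd/m)I$. By Anderson's inequality, any estimate has squared error at least $cd$ with posterior probability at least $1/2$. Hence $\mathcal E(\mathcal G)\ge c$ with constant probability.

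**Remaining case.** These bounds settle the oblivious model, and the omniscient model for $d\le Cm$. For larger $d$, apply Theorem 3.5 with $s=\lfloor\min\{d/(Cm),\sqrt{\varrho m/2}\}\rfloor$. ∎

### A.6. Proof of Theorem 3.7

Condition on the honest $X_i$. By (8), we may assume $\sigma_i=\|\Sigma^{1/2}x_i\|\ge\tau/2$ for all $i\in\mathcal G$. The honest $W_i^*$ are then independent $\mathcal N(0,\sigma_i^2)$.

For $t\in\mathbb R$, let $N_\pm(t)=\#\{i\in\mathcal G:\pm W_i^*\ge t\}$. Both counts have mean $N(t)=\sum_{i\in\mathcal G}\bar\Phi(t/\sigma_i)$. Apply Bernstein's inequality at the points where $N$ is an integer, and use monotonicity between them. With probability at least $1-1/m$,
$$|N_\pm(t)-N(t)|\le C\sqrt{N(t)\log m}+C\log m\quad\text{for all }t. \tag{16}$$
The standard bound $\phi\le\bar\Phi\sqrt{2\log(1/\bar\Phi)}$ and Jensen's inequality give
$$|N'(t)|\le(2/\tau)\,N(t)\sqrt{2\log(m/N(t))}. \tag{17}$$

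Fix any $\widehat W$, and put
$$\ell=\log(em/k),\qquad\varepsilon=(\mathcal E(\mathcal G)\ell/k)^{1/3}+\sqrt{(\log m)/k},\qquad\delta=\varepsilon/\sqrt\ell .$$
We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. At most $\mathcal E(\mathcal G)/\delta^2\le\varepsilon k$ honest scores have error above $\delta\tau$. So (5) implies $N_-(L+\delta\tau)\le(\alpha+\varepsilon)k$. Then (16) gives $N(L+\delta\tau)\le(\alpha+C\varepsilon)k\le2k$.

As long as $N\le3k$, (17) gives $|N'|\le Ck\sqrt\ell/\tau$. Hence $N(L-\delta\tau)\le(\alpha+C\varepsilon)k$. Using (16) once more,
$$|\widehat{\mathcal B}\cap\mathcal G|\le N_+(L-\delta\tau)+\varepsilon k\le(\alpha+C\varepsilon)k.\qquad∎$$

### A.7. Proof of Theorem 3.8

Constants here may also depend on $\gamma$. The honest $x_i$ satisfy the fourth-moment condition with constant $\max(\gamma,3)$. Minkowski's inequality in an eigenbasis of $\Sigma$ bounds both $\mathbb E(z^\top\Sigma z)^2$ and $\mathbb E(x_i^\top\Sigma x_i)^2$ by $C\tau^4$. It follows that $\mathbb E(x_i^\top y_k)^4\le C\tau^4$.

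Since $\operatorname{tr}\Sigma^4\le\tau^4/r$,
$$\operatorname{Var}(x_i^\top\Sigma x_i)\le2\operatorname{tr}\Sigma^4+C\tau^4/n=o(\tau^4).$$
So $x_i^\top\Sigma x_i/\tau^2\to1$ in probability. The Berry–Esseen theorem, conditional on $x_i$, now gives $W_i^*/\tau\Rightarrow\mathcal N(0,1)$. The same argument, conditional on the master, shows that $(X_k-Y_k)^\top(X_0-Y_0)/\tau$ is asymptotically $\mathcal N(0,4)$ for honest $k$. As in A.3, $c\tau\le\hat\tau\le C\tau$ with probability tending to one.

Let $Q=(x_i^\top y_k)_{i,k\in\mathcal G}$, and expand $\operatorname{tr}\{(QQ^\top)^2\}$. Terms with two distinct rows and two distinct columns have mean $\operatorname{tr}\Sigma^4$. There are at most $2m^3$ other terms, each with mean at most $C\tau^4$. Therefore
$$\mathbb E\|Q\|^4\le Cm^4\tau^4(1/r+1/m),\qquad \|Z_{\mathcal G,\mathcal G}\|=O_{\mathbb P}(m\tau/\sqrt{r_0})=o_{\mathbb P}(K\sqrt m).$$

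Let $\mathcal G'$ be the set of honest $i$ with $\sum_{k\in\mathcal G}(M_{ik}-W_i^*)^2\le\lambda m\tau^2$. By Markov's inequality, $|\mathcal G\setminus\mathcal G'|=o_{\mathbb P}(m)$. In each row $i\in\mathcal G'$, only $O(m/\lambda)$ honest entries are farther than $\kappa$ from $W_i^*$, so $|\widetilde W_i-W_i^*|\le\kappa$.

Thus, with probability tending to one, there is an explanation with $w=h=\mathbf 1_{\mathcal G'}$ and $a=W^*$ on $\mathcal G'$. Lemma 3.1 gives $\mathcal E(\mathcal G')\le C\lambda^2m/\sqrt{r_0}=o(m)$.

The empirical distribution function of $(\widehat W_i/\tau)_{i\in\mathcal G}$ therefore converges uniformly to $\Phi$ in probability. By the symmetry of $\Phi$ and (5),
$$|\widehat{\mathcal B}\cap\mathcal G|\le\#\{j:\widehat W_j\le-L\}+o_{\mathbb P}(m)\le\alpha|\widehat{\mathcal B}|+o_{\mathbb P}(m).\qquad∎$$

### A.8. Proof of Proposition 3.9

Take $|\mathcal B|=\lfloor\varrho m\rfloor$ and $\varepsilon=|\mathcal B|/(m+1)$. Let $\bar X=\mu+\bar x$ and $\widehat\Sigma$ be the average and empirical covariance of the honest first halves, including the master's.

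Since $d>2m+2$, there is a vector $v$ orthogonal to all honest $X_i-\bar X$ and $Y_i-\bar X$, with $\|v\|^2=\|\widehat\Sigma\|/\varepsilon$. Every Byzantine machine sends $X_j=Y_j=\bar X+v$.

The full empirical covariance is $(1-\varepsilon)(\widehat\Sigma+\varepsilon vv^\top)$, whose norm is $(1-\varepsilon)\|\widehat\Sigma\|$. So $\hat g=\bar X+\varepsilon v$ with probability tending to one. For honest $i$,
$$\widehat W_i-W_i^*=\varepsilon\|\widehat\Sigma\|-\bar x^\top(x_i-\bar x+y_i).$$
With probability tending to one, $\varepsilon\|\widehat\Sigma\|\ge\varepsilon\operatorname{tr}\widehat\Sigma/(m+1)\ge cd/m$. The vector $\bar x$ is independent of $x_i-\bar x+y_i$, so the squares of the last terms have total expectation at most $2d$. This proves the first claim.

With probability tending to one, we also have $\min_{i\in\mathcal G}W_i^*\ge-C\sqrt{d\log m}$. When $d\ge Cm^2\log m$ for a large enough $C$, all honest scores are therefore positive. The Byzantine scores equal $(1-\varepsilon)^2\|v\|^2>0$. Hence (5) selects every machine once $m\ge1/\alpha$. ∎
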